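# Embedding Principle in Depth for Activations without a Linear Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding principle in depth of Bai, Luo, Xu and Zhang states that each critical point of a neural network (NN) reappears, with the same training outputs, in every deeper network. It assumes that the activation has a non-constant linear segment. We prove an exact embedding principle for GELU, SiLU and softplus, which have no such segment. A critical point lifts to every greater depth, after its last hidden layer is widened, provided that the inputs to that layer are neighborly and no sample dominates the output-layer gradient. The output function is preserved on the whole input space. We also find the necessary and sufficient condition on a piecewise smooth activation for the principle to hold without these provisos. It is strictly weaker than having a linear segment. Finally, we prove that tanh and sigmoid behave in the opposite way. For almost every set of inputs, critical points of two different depths can share their training outputs only if the loss has zero input gradient at every sample, whatever the widths.

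**Keywords:** deep learning, loss landscape, embedding principle, smooth activation.

## 1 Introduction

Relations between the loss landscapes of small and large networks help to explain why the two often pass through the same plateaus in training. In width, such a relation holds for every differentiable activation [9, 18]. In depth, Bai, Luo, Xu and Zhang [2] proved that all critical points of a network lift to every deeper network when the activation has a non-constant linear segment. Their inserted layer operates inside that segment. For GELU, SiLU, softplus, tanh and sigmoid, they remark only that the principle holds approximately. We ask what is true exactly.

Preserving the output is not enough. The first three of these activations satisfy $\sigma(s)-\sigma(-s)=s$, so two neurons can transmit a signal without distortion. However, each of the two neurons is nonlinear and has its own trainable weights, and the gradients of those weights need not vanish. Our main result shows how to make them vanish (Theorem 4.8).

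***Embedding Principle in Depth for smooth rectifiers:*** *for GELU, SiLU and softplus, a critical point with neighborly features and no dominant sample is contained exactly in the loss landscape of every deeper network of sufficient width.*

The tool is a *masked lifting*. It splits each output into three summands, transmits them separately and adds them at the end. Two summands, the masks, are produced by additional neurons and cancel in the sum. They can therefore be used to solve the criticality equations without changing the output function.

Two further theorems describe the role of the activation.

- Theorem 4.10 replaces the hypothesis of [2] by a necessary and sufficient one, with the same conclusion and the same architectures. It also shows that GELU, SiLU and softplus do not satisfy the principle without restrictions.
- Theorem 4.11 and Corollary 4.12 rule out an analogue of Theorem 4.8 for tanh and sigmoid. For squared loss and generic data with more samples than the shallow network has parameters, no non-constant critical function lifts to any other depth, at any width.

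Sections 2 and 3 cover earlier work and notation. Section 4 states the theory, and Section 5 verifies its hypotheses in examples. Sections 6 and 7 discuss its scope and conclude. The proofs are in Appendix A.

## 2 Related works

Embeddings in width go back to Fukumizu and Amari [9] and were developed in [13, 18]. Zhang, Zhang and Luo [17] study sample-dependent liftings between networks of equal depth, obtained by adding neurons with zero outgoing weights. We use that device to produce the masks.

The closest work in depth is [2], whose factorization of a weight matrix we reuse for Theorem 4.10. Linear segments also yield spurious local minima of deep networks [4]. For smooth activations, Ding, Li and Sun [6] obtain local minima of deep networks by constructing suitable labels. In our problem, the labels and the shallow critical point are given.

Function-preserving insertion of layers appears in [3]. The identity $\sigma(s)-\sigma(-s)=s$ is well known; see, for example, [15]. Neither gives criticality.

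Identifiability theorems for tanh networks [8, 11, 16] recover a network from its function or from sufficiently many samples. They do not imply Theorem 4.11, where the second network may be wide enough to interpolate every output vector on the training set. Our proof uses Ax's theorem [1] and exponential derivations in the manner of Kirby [12].

## 3 Preliminaries

**Deep neural networks.** Write $[n]=\{1,\dots,n\}$. A network $\mathrm{NN}(\{m_l\}_{l=0}^L)$ has $m_0=d$ inputs, $m_L=d'$ outputs and parameters $\theta=(W^{[l]},b^{[l]})_{l\in[L]}\in\mathbb R^M$. It computes
$$f^{[0]}=x,\qquad z^{[l]}=W^{[l]}f^{[l-1]}+b^{[l]},\qquad f^{[l]}=\sigma(z^{[l]})\quad(l<L),\qquad f_\theta=z^{[L]}.$$
A network is *deeper in the sense of* [2] if it arises by repeatedly inserting a hidden layer at least as wide as the narrower of its two neighbors.

**Loss function.** For data $S=\{(x_i,y_i)\}_{i=1}^n$, put $R_S(\theta)=\frac1n\sum_i\ell(f_\theta(x_i),y_i)$. A subscript $i$ denotes evaluation at sample $i$. Squared loss means $\ell(u,y)=\frac12|u-y|^2$. We identify a scalar function of $x$ with its vector of training values in $\mathbb R^n$, and $\circ$ is the entrywise product.

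**Back propagation.** The errors are
$$e_i^{[L]}=\nabla\ell(f_\theta(x_i),y_i),\qquad e_i^{[l]}=\sigma'(z_i^{[l]})\circ\big((W^{[l+1]})^\top e_i^{[l+1]}\big).$$
Let $V^{[l]}\subset\mathbb R^n$ be spanned by the all-ones vector $\mathbf 1$ and the coordinates of $f^{[l]}$. Let $E^{[l]}\subset\mathbb R^n$ be spanned by the coordinates of $e^{[l]}$. Then $\theta$ is critical if and only if
$$E^{[l]}\perp V^{[l-1]}\quad\text{for all }l\in[L].\tag{3.1}$$
The coordinates of $e^{[L]}$ are the *residuals* $r_1,\dots,r_{d'}\in\mathbb R^n$.

A neuron added to hidden layer $l$ with zero outgoing weights is called *silent*. It has zero error and changes neither the output nor the other errors. It therefore preserves criticality whenever its vector of values is orthogonal to $E^{[l+1]}$. A constant neuron always qualifies, so hidden widths can be increased freely.

## 4 Theory of Embedding Principle in Depth

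**Assumption 4.1.** Networks are fully connected. The activation is continuous, and it is $C^1$ outside a closed countable set $\mathcal K$. As in [2], $\sigma'$ and $\nabla\ell$ are assigned fixed values at points of non-differentiability, and gradients are computed by back propagation.

**Definition 4.2 (smooth rectifier).** A function $\sigma\in C^2(\mathbb R)$ is a smooth rectifier if $\sigma(s)-\sigma(-s)=s$ and both $s\sigma(s)$ and $s\sigma'(s)$ tend to $0$ as $s\to-\infty$.

GELU, SiLU and softplus are smooth rectifiers. In Sections 4.1 and 4.2, $\sigma$ is a smooth rectifier and $L\ge2$.

### 4.1 Lifting operator

**Definition 4.3 (masked lifting).** Given $\theta$ and $L'>L$, add neurons $h_1,\dots,h_{\hat m}$ to layer $L-1$. Choose $t\ne0$. For each $a\in[d']$, choose masks $g_{a1},g_{a2}\in\operatorname{span}\{1,h_1,\dots,h_{\hat m}\}$ and set
$$g_{a3}=t f_{\theta,a}-g_{a1}-g_{a2}.$$
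Replace the output layer by $L'-L$ hidden layers, each with the $6d'$ pre-activations $\pm g_{ak}$, followed by a new output layer.

- The first new layer computes $g_{ak}$ from layer $L-1$ by the formulas above.
- Each later hidden layer computes it as $\sigma(g_{ak})-\sigma(-g_{ak})$.
- Output $a$ is $t^{-1}\sum_{k=1}^3\big(\sigma(g_{ak})-\sigma(-g_{ak})\big)$.

The lifting is *balanced* if all the vectors
$$r_a,\qquad r_a\circ\sigma'(g_{ak})\qquad(a\in[d'],\ k\in[3])\tag{4.1}$$
are orthogonal to the original space $V^{[L-1]}$, to every $h_j$, and to every $\sigma(g_{bk'})$.

Balancedness is a nonlinear system of equations for the new weights. We solve it under two conditions.

**Definition 4.4 (neighborly features).** A subspace $U\subset\mathbb R^n$ is $\kappa$-neighborly if, for every $P\subset[n]$ with $|P|\le\kappa$, some $u\in U$ is zero on $P$ and negative elsewhere.

For $U=V^{[l]}$, this says that any $\kappa$ or fewer of the points $f_i^{[l]}$ form a face of the convex hull of all of them. Such behavior is typical of random points in high dimension [7].

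**Definition 4.5 (largest sample share).** Let $\mathcal A_\theta=\operatorname{span}\{r_a\circ v:a\in[d'],\ v\in V^{[L-1]}\}$. Put
$$\delta(\theta)=\max_{0\ne\alpha\in\mathcal A_\theta}\frac{\|\alpha\|_\infty}{\|\alpha\|_1},$$
with $\delta(\theta)=0$ if $\mathcal A_\theta=0$.

An element of $\mathcal A_\theta$ lists the per-sample derivatives of the loss along a direction in the output-layer parameters. There are $q:=d'(m_{L-1}+1)$ such parameters, so $\dim\mathcal A_\theta\le q$.

**Lemma 4.6 (existence of a balanced lifting).** (Proof in A.1.) There is a constant $C=C(\sigma,d')$ with the following property. If $\theta$ is critical, $V^{[L-2]}$ is $(8d'+1)$-neighborly and $Cq\,\delta(\theta)\le1$, then $\theta$ has a balanced lifting with $\hat m\le Cqn\,\delta(\theta)$.

**Proposition 4.7 (output and criticality preserving).** (Proof in A.2.) A masked lifting preserves the output function on $\mathbb R^d$. A balanced lifting of a critical point is critical.

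### 4.2 Embedding Principle in Depth for smooth rectifiers

**Theorem 4.8 (embedding principle in depth for smooth rectifiers).** (Proof in A.3.) Let $\theta$ be a critical point of $\mathrm{NN}(\{m_l\}_{l=0}^L)$, for any data and loss. Suppose that $V^{[L-2]}$ is $(8d'+1)$-neighborly and $Cq\,\delta(\theta)\le1$. Let $\mathrm{NN}'(\{m'_l\}_{l=0}^{L'})$ have the same input and output dimensions, any depth $L'>L$, and hidden widths
$$m'_l\ge m_l\ \ (l\le L-2),\qquad m'_{L-1}\ge m_{L-1}+Cqn\,\delta(\theta),\qquad m'_l\ge6d'\ \ (L\le l<L').$$
Then $\mathrm{NN}'$ has a parameter $\theta'$ such that

(i) $f_{\theta'}(x)=f_\theta(x)$ for all $x\in\mathbb R^d$;

(ii) $\nabla R_S(\theta')=0$.

The widening does not depend on $L'$. If $\delta(\theta)=O(1/n)$, it is $O(q)$, independently of $n$. For one hidden layer, neighborliness concerns only the training inputs. With more width, it can be moved to the inputs at every depth.

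**Corollary 4.9 (neighborly inputs).** (Proof in A.3.) Let $\kappa$ be the largest of $8d'+1$ and the numbers $2m_l+1$, $2\le l\le L-1$. Let $V^{[0]}$ be $\kappa$-neighborly, and let $\theta$ be critical with $Cq\,\delta(\theta)\le1$. Suppose that every nonzero vector in $E^{[l]}$, $2\le l\le L-1$, has more than $\kappa$ positive entries. Then (i) and (ii) hold in every network with $L'>L$, $m'_l\ge m_l+n$ for $l\in[L-1]$, and $m'_l\ge6d'$ for $L\le l<L'$.

### 4.3 The exact condition for the unrestricted principle

**Theorem 4.10 (characterization of activations).** (Proof in A.4.) Under Assumption 4.1, the following are equivalent.

(i) For all data and losses, every critical point of every NN has the same training outputs as a critical point of each network that is deeper in the sense of [2].

(ii) For squared loss and all data, every critical point of a network with $L=1$ has the same training outputs as a critical point of some network with $L=2$, of unrestricted width.

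(iii) For every finite $P\subset\mathbb R$, there are $a\ne0$ and $b$ such that $\sigma$ agrees on $aP+b$ with a non-constant affine function.

If $\sigma$ is real analytic outside $\mathcal K$, these conditions hold exactly when $\sigma$ has a non-constant linear segment.

In general, (iii) is strictly weaker than having such a segment. Every set of positive measure contains an affine copy of each finite set, a classical consequence of the Lebesgue density theorem. So (iii) holds for $\sigma(s)=s+\psi(s)$, where $\psi\in C^\infty$ vanishes on a Cantor set of positive measure and is analytic and non-affine on each complementary interval. This activation has no linear segment.

### 4.4 Depth rigidity for tanh and sigmoid

Here $\sigma(s)=\varphi(\exp s)$, where $\varphi$ is a rational function with rational coefficients and no positive pole. This includes tanh and sigmoid.

**Theorem 4.11 (depth rigidity).** (Proof in A.5.) For Lebesgue-almost every $(x_1,\dots,x_n)\in\mathbb R^{nd}$, the following holds for all labels, losses and widths. If $\theta$ and $\theta'$ are critical points of networks of depths $L\ne L'$ and have the same training outputs, then
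$$\nabla_x\,\ell(f_\theta(x),y_i)\big|_{x=x_i}=0\qquad\text{for every }i\in[n].\tag{4.2}$$

For scalar output, (4.2) says that each sample has zero residual or is a stationary point of $f_\theta$.

**Corollary 4.12 (generic failure of exact lifting).** (Proof in A.5.) Fix an NN with $M$ parameters, squared loss and $n>M$. For almost every data set, no critical point with non-constant output function has the same training outputs as a critical point of a network of another depth, of any widths.

## 5 Examples

The quantity $\delta$ is easy to bound in binary classification with logistic loss. Suppose that $|f_\theta(x_i)|\le\beta$ for all $i$, and that $\|v\|_\infty\le\Lambda\|v\|_1/n$ for all $v\in V^{[L-1]}$. Every residual entry then has modulus between $1/(1+\exp\beta)$ and $1$. Hence $\delta(\theta)\le\Lambda(1+\exp\beta)/n$.

The next example meets all our hypotheses at nonzero loss, starting from an arbitrary teacher. Fix a network with $L\ge2$ and $d_0$ inputs. For $d\ge d_0$, let $\theta$ be this network acting on the first $d_0$ coordinates of $\mathbb R^d$, with the other input weights zero. Take $n=d^2$ independent standard Gaussian inputs and independent standard Gaussian noise $\zeta\in\mathbb R^{n\times d'}$.

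Let $\bar\zeta$ be the projection of $\zeta$ onto the orthogonal complement of the range of the parameter Jacobian of $(f_\theta(x_i))_i$. Set $y_i=f_\theta(x_i)-\bar\zeta_i$. Then $\theta$ is critical for squared loss.

**Proposition 5.1 (noisy teachers).** (Proof in A.6.)

(i) For a smooth rectifier, with probability tending to $1$ as $d\to\infty$, the hypotheses of Corollary 4.9 hold and $\delta(\theta)=O(\log n/n)$. For $L=2$, widening by $O(\log n)$ neurons therefore suffices.

(ii) For tanh or sigmoid, a non-constant teacher and large $d$, almost surely no critical point of another depth has the training outputs of $\theta$.

## 6 Discussion

### 6.1 Differences from layer linearization

The lifting of [2] makes each inserted neuron affine on the training set, and it does not depend on the labels. A masked lifting depends on the labels and uses nonlinear neurons. It needs some extra width, but it preserves the output function everywhere.

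Local approximation by a linear function is available for both GELU and tanh. Theorems 4.8 and 4.11 show that this property does not decide whether exact critical points are inherited.

### 6.2 Scope

Theorem 4.8 does not cover every critical point, and we do not claim that its hypotheses are optimal. Theorem 4.11 concerns exact critical points, so it is compatible with the approximate plateaus observed for tanh in [2]. Its exceptional null set is not explicit, and the proof gives no information for rational inputs.

## 7 Conclusion

An exact embedding principle in depth holds for GELU, SiLU and softplus under two explicit conditions on the critical point. The unrestricted principle holds precisely for activations that agree with a non-constant affine function on a copy of every finite set. For tanh and sigmoid with sufficiently many generic samples, a non-constant least-squares critical function determines the depth of the network.

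## Appendix A. Proofs

For a matrix $H$ with $n$ rows and $I\subset[n]$, $H_I$ denotes the submatrix of rows in $I$.

### A.1 Existence of a balanced lifting

We first solve for the values of the masks as if they were free variables (Lemmas A.1 and A.2). We then realize them by neurons (Lemma A.3).

**Lemma A.1 (independence).** Let $\sigma$ be a smooth rectifier. On the plane $s_1+s_2+s_3=0$, the 24 products of one function from each of the lists
$$1,\ \sigma'(s_1),\ \sigma'(s_2),\ \sigma'(s_3)\qquad\text{and}\qquad 1,\ s_1,\ s_2,\ \sigma(s_1),\ \sigma(s_2),\ \sigma(s_3)$$
are linearly independent.

*Proof.* The function $\tau(s)=\sigma(s)-s/2$ is even, and as $|s|\to\infty$,
$$\tau(s)=|s|/2+o(1/|s|),\qquad\tau'(s)=\tfrac12\operatorname{sgn}s+o(1/|s|).$$
Replacing $\sigma$ by $\tau$ changes each list by an invertible linear map, so we work with $\tau$.

First we show that
$$1,\ \tau,\ s\tau',\ s,\ \tau',\ \tau\tau'\quad\text{are linearly independent.}\tag{A.1}$$
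The first three are even and the last three are odd. Letting $s\to+\infty$ shows that the only possible relations, up to scale, are $\tau=s\tau'$ and $\tau\tau'=s/4$. Integrating either one and using the asymptotics gives $\tau^2=s^2/4$. This is impossible for an even $C^1$ function.

Now suppose $A_0+\sum_{k=1}^3\tau'(s_k)A_k=0$, where each $A_k$ has the form
$$A=c+a_1s_1+a_2s_2+\sum_{j=1}^3b_j\tau(s_j).$$
Put $(s_1,s_2,s_3)=(s,T,-s-T)$ and let $T\to\pm\infty$ with $s$ fixed. Then $A=A^\pm+o(1)$, where
$$A^\pm=c+\big(a_1\pm\tfrac{b_3}2\big)s+b_1\tau(s)+\big(a_2\pm\tfrac{b_2+b_3}2\big)T.$$
If $A^+=A^-=0$, all six coefficients of $A$ vanish. The assumed relation gives
$$\tau'(s)A_1^\pm+A_0^\pm\pm\tfrac12(A_2^\pm-A_3^\pm)=o(1).$$
The left side is affine in $T$, so it vanishes identically. By (A.1), $A_1^\pm=0$, so the coefficients of $A_1$ vanish. By symmetry, so do those of $A_2$ and $A_3$. Then $A_0^\pm=0$ as well. ∎

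**Lemma A.2 (balancing).** Let $\chi_0=1,\chi_1,\dots,\chi_p\in C^1(\mathbb R^D)$ be linearly independent. There is a constant $C$, depending only on these functions, with the following property.

Let $\mathcal A\perp\mathbf 1$ be a subspace of $\mathbb R^n$ with $1\le\dim\mathcal A\le q$. Suppose that $\|\alpha\|_\infty\le\delta\|\alpha\|_1$ on $\mathcal A$ and that $Cq\delta\le1$. For $\xi\in(\mathbb R^D)^n$, define $\Psi(\xi)\in(\mathcal A^p)^*$ by
$$\Psi(\xi)(\alpha^1,\dots,\alpha^p)=\sum_{i=1}^n\sum_{j=1}^p\alpha_i^j\chi_j(\xi_i).$$
Then there are a set $I\subset[n]$ with $|I|\le Cq\delta n$, a point $\eta_0\in\mathbb R^D$ and $\xi^*$ such that:

(i) $\xi_i^*=\eta_0$ off $I$, and the first coordinate of $\xi_i^*-\eta_0$ is positive on $I$;

(ii) $\Psi(\xi^*)=0$, and the derivative of $\Psi$ in $(\xi_i)_{i\in I}$ is surjective at $\xi^*$;

(iii) if $\alpha^0,\dots,\alpha^p\in\mathcal A$ and $\sum_{j=0}^p\alpha_i^j\chi_j(\xi_i^*)=0$ for all $i\in I$, then every $\alpha^j$ is zero.

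*Proof. Step 1: constants.* By independence, there are points $\eta_1,\dots,\eta_N$ and $c>0$ such that, for all real $w_j$,
$$\sum_{k=1}^N\Big|\sum_{j=0}^pw_j\chi_j(\eta_k)\Big|\ge c\sum_{j=0}^p|w_j|,\qquad\sum_{k=1}^N\Big\|\sum_{j=1}^pw_j\nabla\chi_j(\eta_k)\Big\|_1\ge c\sum_{j=1}^p|w_j|.\tag{A.2}$$
Choose $\rho>0$ such that $|\chi_j(\eta)-\chi_j(\eta_k)|$ and $\|\nabla\chi_j(\eta)-\nabla\chi_j(\eta_k)\|_1$ are at most $c/(8N)$ whenever $\|\eta-\eta_k\|_\infty\le\rho$. Choose $\eta_0$ whose first coordinate is smaller than that of every $\eta_k$ by more than $\rho$. Put $\beta=\max_{j,k}|\chi_j(\eta_k)-\chi_j(\eta_0)|$, and fix $\gamma\in(0,1/6]$ with $12N\beta\gamma\le c\rho$.

*Step 2: random classes.* Let $\pi=C_0q\delta$ and $C=2NC_0$, with $C_0$ to be chosen. Then $N\pi\le1/2$. Independently assign each sample to at most one of the classes $I_1,\dots,I_N$, each with probability $\pi$. Let $I$ be their union.

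If $\alpha\in\mathcal A$ and $\|\alpha\|_1=1$, its positive and negative parts $\alpha^\pm$ each have sum $1/2$ and entries in $[0,\delta]$. The multiplicative Chernoff bound gives
$$\Pr\Big(\Big|\sum_{i\in I_k}\alpha_i^\pm-\frac\pi2\Big|>\frac{\gamma\pi}2\Big)\le2\exp(-\gamma^2C_0q/6).$$
The $\ell^1$ unit sphere of $\mathcal A$ has a $\gamma$-net of size at most $(3/\gamma)^q$. For $C_0$ large in terms of $N$ and $\gamma$, the probability of any such deviation on the net is below $1/2$. By Markov's inequality, $|I|\le2N\pi n=Cq\delta n$ with probability at least $1/2$. Fix an assignment with this size bound and no such deviation.

The maximum $K$ of $\sum_{I_k}|\alpha_i|$ on the unit sphere satisfies $K\le(1+\gamma)\pi+\gamma K$, so $K\le2\pi$. Approximation by the net now gives, for all $\alpha\in\mathcal A$ and all $k$,
$$\Big|\sum_{i\in I_k}\alpha_i\Big|\le3\gamma\pi\|\alpha\|_1,\qquad\frac\pi2\|\alpha\|_1\le\sum_{i\in I_k}|\alpha_i|\le2\pi\|\alpha\|_1.\tag{A.3}$$

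*Step 3: correction.* Set $\xi_i^0=\eta_k$ on $I_k$ and $\xi_i^0=\eta_0$ off $I$. Vary only the rows in $I$, within the sup-norm ball $\mathcal B$ of radius $\rho$ about $\xi^0$. Give $\mathcal A^p$ the norm $\|\boldsymbol\alpha\|=\sum_j\|\alpha^j\|_1$, and give its dual the dual norm.

Let $J=D\Psi(\xi^0)$. Apply (A.3) to each coordinate of $\sum_j\alpha^j\nabla\chi_j(\eta_k)$, which is a vector in $\mathcal A$, and then apply (A.2) at each sample. This gives
$$\|J^*\boldsymbol\alpha\|_1=\sum_k\sum_{i\in I_k}\Big\|\sum_j\alpha_i^j\nabla\chi_j(\eta_k)\Big\|_1\ge\frac{c\pi}2\|\boldsymbol\alpha\|.$$
By duality, every $y$ equals $Jv$ for some $v$ with $\|v\|_\infty\le2\|y\|/(c\pi)$. The choice of $\rho$ and (A.3) give $\|D\Psi(\xi)-J\|\le c\pi/4$ on $\mathcal B$. In particular, $D\Psi$ is surjective throughout $\mathcal B$.

Since $\mathcal A\perp\mathbf 1$, we may subtract $\chi_j(\eta_0)$ from $\chi_j$ in the definition of $\Psi$. Hence
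$$\|\Psi(\xi^0)\|\le3\gamma\pi N\beta\le c\pi\rho/4.$$
We use the iteration of Graves [10]. Set $\xi^{s+1}=\xi^s-v^s$, where $Jv^s=\Psi(\xi^s)$ and $\|v^s\|_\infty\le2\|\Psi(\xi^s)\|/(c\pi)$. Each step inside $\mathcal B$ at least halves $\|\Psi\|$, so by induction $\|v^s\|_\infty\le2^{-s-1}\rho$. The iterates stay in $\mathcal B$ and converge to a zero $\xi^*$. This proves (i) and (ii).

The same two estimates, with values in place of gradients, give
$$\sum_{i\in I}\Big|\sum_{j=0}^p\alpha_i^j\chi_j(\xi_i^*)\Big|\ge\Big(\frac{c\pi}2-\frac{c\pi}4\Big)\sum_{j=0}^p\|\alpha^j\|_1,$$
which proves (iii). ∎

**Lemma A.3 (neurons orthogonal to prescribed errors).** Let $\sigma$ be a smooth rectifier, and let $E(w)$ be an $n\times\nu$ matrix of class $C^1$ near $w^*$. Suppose that $E_I(w^*)$ has rank $\nu$. Suppose also that some vector, positive on $I$ and zero elsewhere, is orthogonal to the columns of $E(w^*)$. Let $U\subset\mathbb R^n$ be $(2\nu+1)$-neighborly.

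Then there are $B\subset I$ with $|B|=\nu$ and $n\times(|I|-\nu)$ matrices $H(w,\varepsilon)$, defined for $w$ near $w^*$ and small $\varepsilon\ge0$, such that $H$ and $\partial_wH$ are continuous and:

(i) $E(w)^\top H(w,\varepsilon)=0$, and both $E_B(w)$ and $H_{I\setminus B}(w,\varepsilon)$ are invertible;

(ii) $H_{I^c}(w,0)=0$;

(iii) for $\varepsilon>0$, each column of $H$ equals $\varepsilon\sigma(z)$ for some $z\in U$.

*Proof.* The rows of $E_I(w^*)$ positively span $\mathbb R^\nu$. By Steinitz's theorem (see [5]), a positively spanning set in $\mathbb R^\nu$ contains one with at most $2\nu$ elements. Let $P\subset I$ index such a subset, and let $B\subset P$ index a basis. There is a vector $u^0\in\ker E(w^*)^\top$ that is positive on $P$ and zero elsewhere.

For $i\in I\setminus B$, let $c^i\in\ker E(w^*)^\top$ be supported on $B\cup\{i\}$, with $i$-th entry $1$. For large $T$, the vector $u^i=c^i+Tu^0$ is positive on $P_i=P\cup\{i\}$ and zero elsewhere. On the rows $I\setminus B$, these vectors form the matrix $\mathrm{Id}+Tu^0_{I\setminus B}\mathbf 1^\top$, whose determinant is at least $1$.

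Neighborliness, applied to $P_i$ with one point removed, shows that the restriction $U\to\mathbb R^{P_i}$ is onto. Extend $u^i|_{P_i}$ to an element of $U$, and add a large multiple of an element that is zero on $P_i$ and negative elsewhere. We obtain $z^i\in U$ that equals $u^i$ on $P_i$ and is negative elsewhere. For $b\in B$, also choose $v^{i,b}\in U$ whose restriction to $P_i$ is the unit vector at $b$.

Put $\sigma_\varepsilon(s)=\varepsilon\sigma(s/\varepsilon)$ and $\sigma_0(s)=\max(s,0)$. Both $\sigma_\varepsilon(s)$ and its $s$-derivative are jointly continuous for $s\ne0$ and $\varepsilon\ge0$. Consider the equation
$$E(w)^\top\sigma_\varepsilon\Big(z^i+\sum_{b\in B}y_bv^{i,b}\Big)=0.$$
It holds at $(y,w,\varepsilon)=(0,w^*,0)$, where its $y$-derivative is the invertible matrix $E_B(w^*)^\top$. No entry of $z^i$ is zero. The implicit function theorem, with $\varepsilon$ as a continuous parameter, gives a solution $y(w,\varepsilon)$ that is continuous together with its $w$-derivative.

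Take the resulting vectors $\sigma_\varepsilon(\cdots)$ as the columns of $H$. They equal $u^i$ at $(w^*,0)$, and they are supported on $P_i$ when $\varepsilon=0$. All three assertions follow after shrinking the neighborhood. ∎

**Proof of Lemma 4.6.** If all residuals vanish, take no new neurons and zero masks. Otherwise $\mathcal A_\theta\ne0$, and $\mathcal A_\theta\perp\mathbf 1$ by (3.1).

*Step 1: equations for the masks.* For $\eta=(\eta_{a1},\eta_{a2})_{a\in[d']}\in\mathbb R^{2d'}$ and $u\in\mathbb R^{d'}$, put $\eta_{a3}=u_a-\eta_{a1}-\eta_{a2}$. Let $\chi_0=1,\chi_1(\eta,u),\dots,\chi_p(\eta,u)$ be all products of one function from each of the lists
$$\{1\}\cup\{\sigma'(\eta_{ak})\}_{a,k}\qquad\text{and}\qquad\{1\}\cup\{\eta_{a1},\eta_{a2}\}_a\cup\{\sigma(\eta_{ak})\}_{a,k}.$$
At $u=0$, these are distinct members of the $d'$-fold tensor power of the family in Lemma A.1, so they are independent. Apply Lemma A.2 to them and to $\mathcal A_\theta$. This defines $C=C(\sigma,d')$ and gives $I$, $\eta_0$ and $\xi^*$.

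For $\xi\in\mathbb R^{n\times2d'}$, name its columns $g_{a1},g_{a2}$, and put $g_{a3}=tf_{\theta,a}-g_{a1}-g_{a2}$. Define
$$\Psi(\xi,t)(\boldsymbol\alpha)=\sum_{i=1}^n\sum_{j=1}^p\alpha_i^j\,\chi_j\big(\xi_i,tf_\theta(x_i)\big).$$
By the choice of the $\chi_j$ and since $\mathcal A_\theta\perp\mathbf 1$,
$$\Psi(\xi,t)=0\ \Longrightarrow\ \text{the vectors (4.1) are orthogonal to }V^{[L-1]},\text{ the columns of }\xi,\text{ and all }\sigma(g_{bk'}).\tag{A.4}$$

*Step 2: the neurons.* Let the columns of $E(\xi,t)$ consist of a basis of $\operatorname{span}\{r_a\}$ and the vectors $r_a\circ\sigma'(g_{ak})$ with $r_a\ne0$. There are $\nu\le4d'$ columns, and they have the same span as (4.1).

By Lemma A.2(iii), $E_I(\xi^*,0)$ has rank $\nu$. Write $\bar\xi=\xi-\mathbf 1\eta_0^\top$. The first column of $\bar\xi^*$ is positive on $I$ and zero elsewhere. By (A.4), it is orthogonal to the columns of $E(\xi^*,0)$. Thus Lemma A.3 applies with $w=(\xi,t)$ and $U=V^{[L-2]}$. It gives $B$ and $H=H(\xi,t,\varepsilon)$.

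*Step 3: matching masks and neurons.* Consider
$$\Theta(\xi,t,\varepsilon)=\Big(\Psi(\xi,t),\ \ \bar\xi_{I^c}-H_{I^c}H_{I\setminus B}^{-1}\bar\xi_{I\setminus B}\Big).$$
At $t=\varepsilon=0$, this is $(\Psi(\xi,0),\bar\xi_{I^c})$. It vanishes at $\xi^*$, where its $\xi$-derivative is surjective by Lemma A.2(ii). By the implicit function theorem, $\Theta$ has a zero $\xi$ near $\xi^*$ for all sufficiently small $t,\varepsilon>0$.

At this zero, the matrix $\bar\xi-HH_{I\setminus B}^{-1}\bar\xi_{I\setminus B}$ vanishes outside the rows $B$. It is annihilated by $E^\top$, by (A.4) and Lemma A.3(i). Since $E_B$ is invertible, the matrix is zero.

Hence the masks are affine combinations of the columns of $H$. Up to the factor $\varepsilon$, these columns are the training values of $|I|-\nu$ neurons in layer $L-1$, and they are orthogonal to (4.1). Together with (A.4), this proves balancedness. ∎

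### A.2 Output preserving and criticality preserving

**Proof of Proposition 4.7.** Since $\sigma(s)-\sigma(-s)=s$, output $a$ equals $t^{-1}\sum_kg_{ak}=f_{\theta,a}$ on $\mathbb R^d$. In particular, the residuals are unchanged.

Differentiating the identity gives $\sigma'(s)+\sigma'(-s)=1$. By backward induction, the neuron with pre-activation $\pm g_{ak}$ has error $\pm t^{-1}r_a\circ\sigma'(\pm g_{ak})$ in each new layer. So all errors in layers $L,\dots,L'$ lie in the span of (4.1).

By balancedness, this span is orthogonal to the features of the widened layer $L-1$, and therefore to every $g_{ak}$. It is also orthogonal to $\sigma(g_{ak})$, and hence to $\sigma(-g_{ak})=\sigma(g_{ak})-g_{ak}$. This proves (3.1) for $l\ge L$.

As a function of the features of layer $L-1$, the output is the original affine function and does not involve the $h_j$. Thus the old neurons keep their errors, and the $h_j$ have zero error. Condition (3.1) for $l\le L-1$ is inherited from $\theta$. ∎

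### A.3 Embedding Principle in Depth

**Proof of Theorem 4.8.** Apply Lemma 4.6 and Proposition 4.7, and fill any remaining width with constant silent neurons. ∎

**Proof of Corollary 4.9.** We widen layers $l=1,\dots,L-2$ in turn. Suppose the current space $V^{[l-1]}$ is $\kappa$-neighborly. Apply Lemma A.3 with $U=V^{[l-1]}$, $I=[n]$, the positive vector $\mathbf 1$, and a constant matrix whose columns form a basis of $E^{[l+1]}$. We obtain at most $n$ neurons whose values span $(E^{[l+1]})^\perp$. Adding them as silent neurons preserves criticality and all error spaces, and it makes $V^{[l]}=(E^{[l+1]})^\perp$.

This space is again $\kappa$-neighborly. Otherwise, for some $P$ with $|P|\le\kappa$, no strictly negative vector on $P^c$ is orthogonal to the restriction of $E^{[l+1]}$ to $P^c$. By separation, some vector in $E^{[l+1]}$ is then nonpositive and not identically zero on $P^c$. It has at most $\kappa$ positive entries, a contradiction.

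At the end, $V^{[L-2]}$ is $\kappa$-neighborly, while $q$ and $\delta(\theta)$ are unchanged. Theorem 4.8 applies, and $Cqn\,\delta(\theta)\le n$. ∎

### A.4 Characterization of activations

**Proof of Theorem 4.10.** Clearly (i) implies (ii).

*(ii) implies (iii).* We may assume that $P=\{x_1,\dots,x_n\}$ with $n\ge2$. Take $d=1$ and $d'=n$, and choose residuals $r_1,\dots,r_n$ spanning $\{\mathbf 1,x\}^\perp$. With labels $x-r_a$ in output $a$, the affine map $x\mapsto(x,\dots,x)$ is critical.

At a two-layer critical point with these outputs, (3.1) puts every hidden feature in $\operatorname{span}\{\mathbf 1,x\}$. At least one feature $\sigma(ax+b)$ is non-constant on $P$. This gives (iii).

*(iii) implies (i).* We first show that the affine function in (iii) can be chosen tangent to $\sigma$ at every point of the copy.

Call $\Sigma\subset\mathbb R^4\times\mathbb R$ *thin* if it is covered by countably many graphs of $C^1$ functions on open subsets of $\mathbb R^4$. For thin $\Sigma$ and almost every $(s_1,\dots,s_5)$, no $w$ satisfies $(w,s_j)\in\Sigma$ for all five $j$. Indeed, the exceptions lie in countably many $C^1$ images of open subsets of $\mathbb R^4$.

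For $w=(a,b,\lambda,\mu)$ with $a\lambda\ne0$, put
$$G(w,s)=\sigma(as+b)-\lambda(as+b)-\mu.$$
Let $\Sigma_0$ consist of the pairs with $as+b\in\mathcal K$, together with the other pairs at which $G=0\ne\partial_sG$. It is thin by the implicit function theorem. For finite $P$, so is
$$\Sigma=\{(w,s):(w,s+u)\in\Sigma_0\text{ for some }u\in P\}.$$
Choose non-exceptional $s_1,\dots,s_5$ and apply (iii) to $\bigcup_j(P+s_j)$. For the resulting $w$, some $(w,s_j)$ lies outside $\Sigma$. After absorbing $as_j$ into $b$, we have
$$\sigma(s)=\lambda s+\mu,\qquad\sigma'(s)=\lambda\qquad\text{for all }s\in aP+b.\tag{A.5}$$

Now insert a layer between layers $l$ and $l+1$, following [2]. The width condition allows a factorization $W^{[l+1]}=BA$ through the new layer. Apply (A.5) to the set $P$ of all coordinates of the vectors $Af_i^{[l]}$. Give the new layer weights $aA$ and bias $b\mathbf 1$. Give layer $l+1$ weights $B/(\lambda a)$ and bias $b^{[l+1]}-\frac{\lambda b+\mu}{\lambda a}B\mathbf 1$.

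All old pre-activations are unchanged on the training set. The new errors are $B^\top e_i^{[l+1]}/a$, and they pass $(W^{[l+1]})^\top e_i^{[l+1]}$ back to layer $l$. So all old errors are unchanged too. The new feature space lies in $V^{[l]}$ and the new error space lies in $E^{[l+1]}$, which gives (3.1). Induction on the number of inserted layers proves (i).

*The analytic case.* A non-constant linear segment clearly gives (iii). Suppose there is none. At each zero of $G$ with $as+b\notin\mathcal K$, analyticity gives $k\ge0$ with $\partial_s^kG=0\ne\partial_s^{k+1}G$. So the whole zero set of $G$ is thin, and (iii) fails for almost every five-point set. ∎

### A.5 Depth rigidity

A *derivation* of a field $\mathbb K$ is an additive map $D:\mathbb K\to\mathbb K$ with $D(uv)=uDv+vDu$. We use the following published result.

**Ax's theorem** ([1, Theorem 3]). Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $\mathbb K_0$. Let $z_1,\dots,z_s$ be $\mathbb Q$-linearly independent modulo $\mathbb K_0$. Suppose that $u_j\ne0$ and $\partial u_j=u_j\partial z_j$ for all $j$ and all $\partial\in\Delta$. Then
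$$\operatorname{trdeg}_{\mathbb K_0}\mathbb K_0(z_1,u_1,\dots,z_s,u_s)\ge s+\operatorname{rank}(\partial z_j)_{\partial\in\Delta,\,j\in[s]}.$$

Let $X\in\mathbb R^{nd}$ list the input coordinates. For a finite list $Z$ of real numbers, put $\mathbb K=\mathbb Q(X,Z,\exp Z)$. For $z\in Z$ and a derivation $D$ of $\mathbb K$, define
$$\omega_z(D)=\frac{D(\exp z)}{\exp z}-Dz.$$
Let $\Delta$ be the space of derivations $\partial$ with $\omega_z(\partial)=0$ for all $z\in Z$.

**Lemma A.4 (generic inputs).** For almost every $X$, the following holds for every finite list $Z$. Each coordinate unit vector of $\mathbb R^{nd}$ equals $\partial X$ for some $\partial\in\Delta$.

*Proof.* For a polynomial $Q$ over $\mathbb Q$, write $\tilde Q(X,Z)=Q(X,Z,\exp Z)$. For each length of $Z$ and each finite family $Q_1,\dots,Q_k$, the points where the $\tilde Q_j$ vanish with independent gradients form a smooth manifold. There are countably many such manifolds. By Sard's theorem, almost every $X$ is a regular value of all their projections to $\mathbb R^{nd}$.

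Fix such an $X$ and any $Z$. Among the $\tilde Q$ vanishing at $(X,Z)$, choose a family whose gradients at that point form a basis of the span of all their gradients. By regularity, some vector $v$ is orthogonal to these gradients and has the prescribed $X$-component. This linear system has coefficients in $\mathbb K$, so we may take the entries of $v$ in $\mathbb K$.

The rule $\partial\big(\tilde Q(X,Z)\big)=\nabla\tilde Q(X,Z)\cdot v$ is then well defined on $\mathbb Q[X,Z,\exp Z]$. It extends to the required derivation of $\mathbb K$. ∎

The next lemma is a dual form of the independence of differential forms that underlies [1] and [12].

**Lemma A.5 (shifted derivation).** For every $\partial\in\Delta$, there is a derivation $D$ of $\mathbb K$ with $\omega_z(D)=\partial z$ for all $z\in Z$.

*Proof.* Let $\mathbb K_0$ be the common kernel of $\Delta$. Choose a maximal family $z_1,\dots,z_s\in Z$ that is $\mathbb Q$-linearly independent modulo $\mathbb K_0$. Each $z\in Z$ satisfies $Nz=\sum_jn_jz_j+c$ with integers $N\ge1$, $n_j$ and with $c\in\mathbb K_0$. The element $\exp c=(\exp z)^N\prod_j(\exp z_j)^{-n_j}$ lies in $\mathbb K$ and is killed by $\Delta$, so it lies in $\mathbb K_0$.

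Hence, for every derivation $D$ vanishing on $\mathbb K_0$,
$$N\omega_z(D)=\sum_jn_j\omega_{z_j}(D),\qquad\text{while}\qquad N\partial z=\sum_jn_j\partial z_j.$$
It therefore suffices to show that the $\mathbb K$-linear map $\omega=(\omega_{z_j})_j$, from these derivations to $\mathbb K^s$, is onto. The same identity shows that its kernel is $\Delta$.

Let $\mathcal W$ be the image of these derivations under $D\mapsto(Dz_j,D\exp z_j)_j$. In characteristic zero, $\dim\mathcal W$ is the transcendence degree of the $z_j$ and $\exp z_j$ over $\mathbb K_0$. The map $\omega$ factors through $\mathcal W$. Its kernel there is the image of $\Delta$, whose dimension is the rank appearing in Ax's theorem. That theorem gives $\operatorname{rank}\omega\ge s$. ∎

**Lemma A.6 (transport through a critical network).** Let $\theta$ be critical, and let $Z$ contain its parameters and all its hidden pre-activations on the training set. Let $D_0,\dots,D_{L-1}$ be derivations of $\mathbb K$ with $D_l(\exp z)/\exp z=D_{l-1}z$ for all $z\in Z$ and $l\in[L-1]$. Then
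$$\sum_ie_i^{[L]}\cdot D_{L-1}f_\theta(x_i)=\sum_iv_i\cdot D_0x_i,$$
where $v_i=(W^{[1]})^\top e_i^{[1]}$ is the input gradient in (4.2).

*Proof.* Apply $D_{l-1}$ to $z_i^{[l]}=W^{[l]}f_i^{[l-1]}+b^{[l]}$, pair with $e_i^{[l]}$ and sum over $i$. The terms containing $D_{l-1}W^{[l]}$ and $D_{l-1}b^{[l]}$ vanish by (3.1). Thus
$$\sum_ie_i^{[l]}\cdot D_{l-1}z_i^{[l]}=\sum_i\big((W^{[l]})^\top e_i^{[l]}\big)\cdot D_{l-1}f_i^{[l-1]}.$$
For $l\ge2$ and $z\in Z$, we have $D_{l-1}\sigma(z)=\varphi'(\exp z)D_{l-1}(\exp z)=\sigma'(z)D_{l-2}z$. So the right side equals $\sum_ie_i^{[l-1]}\cdot D_{l-2}z_i^{[l-1]}$. Descending from $l=L$ to $l=1$ proves the claim. ∎

**Proof of Theorem 4.11.** Take $X$ as in Lemma A.4, and let $Z$ list the parameters and hidden pre-activations of both networks. They have the same training outputs and residuals, so
$$\Gamma(D)=\sum_ie_i^{[L]}\cdot Df_\theta(x_i)$$
is the same for both. Denote their input gradients by $v_i$ and $v_i'$.

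For $\partial\in\Delta$, Lemma A.6 with every $D_l=\partial$ gives
$$\sum_iv_i\cdot\partial x_i=\Gamma(\partial)=\sum_iv_i'\cdot\partial x_i.\tag{A.6}$$
By Lemma A.4, $v_i=v_i'$ for all $i$.

Next take $D$ from Lemma A.5 and put $D_l=D-l\partial$. For $z\in Z$,
$$\frac{D_l(\exp z)}{\exp z}=Dz+\partial z-l\,\partial z=D_{l-1}z.$$
Applying Lemma A.6 to both networks gives
$$\Gamma(D)-(L-1)\Gamma(\partial)=\sum_iv_i\cdot Dx_i=\Gamma(D)-(L'-1)\Gamma(\partial).$$
Since $L\ne L'$, we have $\Gamma(\partial)=0$ for every $\partial\in\Delta$. By (A.6) and Lemma A.4, every $v_i$ vanishes. ∎

**Proof of Corollary 4.12.** We use a dimension count in the style of Sontag [14]. Put $G_b(\theta,x,y)=\partial_{x_b}\frac12|f_\theta(x)-y|^2$. If $f_\theta$ is non-constant, some $G_b(\theta,\cdot,\cdot)$ is a nonzero analytic function.

Suppose also that (4.2) holds. At each sample, some partial derivative of $G_b$ in $(x,y)$, possibly of order zero, then vanishes and has nonzero gradient in $(x,y)$. For a fixed choice of $b$ and of these $n$ derivatives, the conditions define a submanifold of codimension $n$ in the space of pairs $(\theta,S)$. The gradients are independent because different samples use different variables.

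Since $n>M$, the projection of this submanifold to the data space is a null set. There are countably many choices. So for almost every $S$, (4.2) forces $f_\theta$ to be constant. Theorem 4.11 completes the proof. ∎

### A.6 Noisy teachers

**Proof of Proposition 5.1.** Note that $M=O(d)$, while $q$ and $\kappa$ are fixed.

(i) All estimates below hold with probability tending to $1$. By Gaussian concentration, the matrix $(x_i\cdot x_j/d)_{i,j}$ differs from the identity by $o(1)$, uniformly in its entries. For $|P|\le\kappa$, consider the combination of the functions $x\mapsto x\cdot x_j/d$, $j\in P$, that equals $1$ on $P$. It has bounded coefficients, so it is $o(1)$ at the other inputs. Subtracting $1$ proves neighborliness.

Let $\bar x_i$ be the first $d_0$ coordinates of $x_i$. Every vector in $\mathcal A_\theta$ or in an error space has entries $\alpha_i=\bar\zeta_i\cdot\phi(\bar x_i)$. Here $\phi$ belongs to a fixed finite-dimensional space of continuous maps of at most linear growth. Normalize $\phi$ in any norm on this space.

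The law of large numbers, uniformly on the unit sphere of that space, gives $\sum_i|\zeta_i\cdot\phi(\bar x_i)|\ge cn$ and $\sum_i|\phi(\bar x_i)|^2=O(n)$, with $c>0$. Also $\mathbb E\|\zeta-\bar\zeta\|_2^2\le M=o(n)$. Markov's inequality and Cauchy–Schwarz give $\|\alpha\|_1\ge cn/2$.

Conditionally on the inputs, each coordinate of $\bar\zeta$ is centered Gaussian with variance at most $1$. Together with $\max_i|\bar x_i|=O(\sqrt{\log n})$, this gives $\|\alpha\|_\infty=O(\log n)$. Hence $\delta(\theta)=O(\log n/n)$.

Finally, a nonzero error vector has sum zero. It therefore has at least $\|\alpha\|_1/(2\|\alpha\|_\infty)$ positive entries, and this number tends to infinity.

(ii) By analyticity, the input Jacobian of $f_\theta$ is almost surely nonzero at every $x_i$. Then (4.2) confines $\bar\zeta$ to a subspace of codimension at least $n$. Conditionally on the inputs, $\bar\zeta$ is a nondegenerate Gaussian on a subspace of codimension at most $M<n$. So (4.2) has probability zero, and Theorem 4.11 applies. ∎

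## References

[1] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971), 252–268.

[2] Z. Bai, T. Luo, Z.-Q. J. Xu and Y. Zhang, Embedding principle in depth for the loss landscape analysis of deep neural networks, CSIAM Trans. Appl. Math. 5 (2024), 350–389. arXiv:2205.13283.

[3] T. Chen, I. Goodfellow and J. Shlens, Net2Net: accelerating learning via knowledge transfer, arXiv:1511.05641.

[4] C. Christof and J. Kowalczyk, On the omnipresence of spurious local minima in certain neural network training problems, arXiv:2202.12262.

[5] C. Davis, Theory of positive linear dependence, Amer. J. Math. 76 (1954).

[6] T. Ding, D. Li and R. Sun, Sub-optimal local minima exist for neural networks with almost all non-linear activations, arXiv:1911.01413.

[7] D. L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, Proc. Natl. Acad. Sci. USA 102 (2005).

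[8] C. Fefferman, Reconstructing a neural net from its output, Rev. Mat. Iberoamericana 10 (1994).

[9] K. Fukumizu and S. Amari, Local minima and plateaus in hierarchical structures of multilayer perceptrons, Neural Networks 13 (2000).

[10] L. M. Graves, Some mapping theorems, Duke Math. J. 17 (1950).

[11] P. Grohs and M. Trödler, Full rank and stable sampling of tanh networks, arXiv:2611.25867.

[12] J. Kirby, Exponential algebraicity in exponential fields, Bull. London Math. Soc. 42 (2010).

[13] B. Şimşek et al., Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances, ICML 2021.

[14] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002).

[15] M. Theiss, L. Braun, A. M. Saxe and E. Grant, Parameter symmetries determine representational geometry in overparameterized nonlinear networks, arXiv:2609.39078.

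[16] V. Vlačić and H. Bölcskei, Affine symmetries and neural network identifiability, arXiv:2006.11727.

[17] L. Zhang, Y. Zhang and T. Luo, Uncovering critical sets of deep neural networks via sample-independent critical lifting, arXiv:2505.13582.

[18] Y. Zhang, Z. Zhang, T. Luo and Z.-Q. J. Xu, Embedding principle of loss landscape of deep neural networks, NeurIPS 2021. arXiv:2105.14573.
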